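# The Price of Nearest-Neighbor Encoding in Lossy Coding with Arbitrary Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much a one-shot variable-length lossy code must lose if its encoder has to select a nearest codeword, so that its cells form a Voronoi partition. For every source of finite mean in a separable pseudo-metric space, with distortion measured by expected distance, we bound the loss independently of dimension. The Lagrangian cost grows by a factor of at most 2, and 2 is best possible. If the distortion may grow by a factor $p>1$ and time-sharing is allowed, the rate grows by a factor of at most $p/(p-1)$, which is best possible when $p\le2$. For a single codebook, the optimal factor lies between $(p+1)/(p-1)$ and $(p+\sqrt p)/(p-1)$. No dimension-free bound of this kind holds for maximal packings, or for worst-case distortion.

**Index Terms**—Quantization, Lossy Coding, Voronoi Partitions, Entropy, Bayesian Active Learning

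## I. Introduction

This paper concerns the relation between the optimal rate of a lossy code and the entropies of Voronoi partitions. For codes of fixed length, it is always best to map the source to a nearest codeword. For codes of variable length this is no longer so, since a slightly more distant codeword may have a much shorter description. Chou, Lookabaugh, & Gray [2] showed that the encoder should instead minimize the distortion plus a multiple of the description length. Nevertheless, the simplest and most familiar design is a nearest-neighbor quantizer followed by an entropy coder [3]. We would like to know how much this design can lose when its codebook is chosen as well as possible.

Several classical results bound the loss when the dimension is small. For squared error in $\mathbb R^d$, entropy-coded uniform quantization loses a constant number of bits per coordinate at high resolution [4], [5], and at every resolution if dither is available [6], [7]. Kontoyiannis & Zamir [8] study what entropy coding recovers from a mismatched random codebook in the limit of long blocks. The work closest to ours is that of Yang, Hanneke, & Carbonell [1], whose one-shot setting we adopt. In a space of doubling dimension $d$ and diameter $\bar\rho$, they prove that the Voronoi partition of any maximal $D\log_2(\bar\rho/D)$-packing has entropy at most $R(D)+O(d)$, where $R(D)$ is the optimal rate at distortion $D$. These additive guarantees say little when the dimension is large compared with the rate. We know of no earlier dimension-free comparison between the best Voronoi partition and the best code.

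Below we show that a good Voronoi partition always exists, although it need not come from a maximal packing. Starting from any code, we delete each codeword that is too close to one with a shorter description. The source is then sent to the nearest survivor. Averaging over the deletion threshold loses a factor of 2 in rate and a factor of 2 in distortion. We then construct finite metric spaces in which no other method of choosing a codebook does better.

The deletion rule keeps the points at which the length function agrees with its largest Lipschitz minorant, a construction familiar from Lipschitz extension [9]. The general idea of restricting the options of an agent who optimizes the wrong objective is familiar from the theory of delegation; see, for instance, Kleinberg & Kleinberg [10]. Our proofs use no results from either area, and rely only on basic properties of entropy [11].

## II. Definitions

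Let $(\mathcal X^*,\rho)$ be a separable pseudo-metric space with its Borel $\sigma$-algebra. The source $X$ has distribution $\pi$ on a measurable subset $\mathcal X\subseteq\mathcal X^*$. We always assume that $X$ has *finite mean*: $\mathbb E\rho(X,x_0)<\infty$ for some $x_0$. Logarithms and entropies are in base 2.

A *code* consists of a measurable encoder $\phi$, from $\mathcal X$ to a prefix-free set of binary strings, and a decoder $\psi$, from strings to $\mathcal X^*$. Its *rate* is $\mathbb E|\phi(X)|$ and its *distortion* is $\mathbb E\rho(X,\psi(\phi(X)))$. We call the decoded points *codewords*.

**Definition 1.** For $D>0$, the optimal rate $R(D)$ is the infimum of the rates of codes with distortion at most $D$. For $\lambda>0$, the optimal Lagrangian cost is
$$L(\lambda)=\inf_{(\phi,\psi)}\ \mathbb E\rho(X,\psi(\phi(X)))+\lambda\,\mathbb E|\phi(X)|.$$

### A. Definition of the Voronoi Rate

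We next define the corresponding quantities for nearest-neighbor encoders.

**Definition 2.** A *Voronoi quantizer* with finite codebook $Y\subseteq\mathcal X^*$ is a measurable map $f:\mathcal X\to Y$ such that $\rho(x,f(x))=\min_{y\in Y}\rho(x,y)$ for all $x$. Write $D(f)=\mathbb E\rho(X,f(X))$ and $H(f)=H(f(X))$.

Both our upper and our lower bounds hold however ties are broken. The packing entropy $\mathcal H(\mathcal Q(\alpha))$ of [1] is $H(f)$ in the case where $Y$ is a maximal $\alpha$-packing of $\mathcal X$. In that case $\rho(x,f(x))<\alpha$ for all $x$.

**Definition 3.** The Voronoi rate and the Voronoi Lagrangian cost are
$$V(D)=\inf\{H(f):D(f)\le D\},\qquad L_V(\lambda)=\inf_f\ D(f)+\lambda H(f),$$
where $f$ ranges over Voronoi quantizers. The time-shared Voronoi rate $\overline V(D)$ is the infimum of $\sum_ia_iH(f_i)$ over finite families of Voronoi quantizers $f_i$ and probability vectors $(a_i)$ with $\sum_ia_iD(f_i)\le D$.

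Huffman coding gives $R(D)\le V(D)+1$. Our question is about the reverse inequality.

**Definition 4.** For $p>1$, let $\kappa(p)$ be the infimum of those $q\ge0$ for which some constant $c$ satisfies
$$V(pD)\le qR(D)+c$$
for all spaces, all sources, and all $D>0$. Define $\overline\kappa(p)$ in the same way, with $\overline V$ in place of $V$.

The constant $c$ ensures that a lower bound on $\kappa$ or $\overline\kappa$ cannot be an effect of rounding a few bits. Our upper bounds have $c=0$.

## III. Main Results

Our first result makes no assumption on the dimension or the diameter of the space.

**Theorem 1.** *For every source of finite mean, and all $\lambda>0$, $D>0$, and $p>1$,*

*(a)* $L_V(\lambda)\le2L(\lambda)$,

*(b)* $\overline V(pD)\le\dfrac p{p-1}R(D)$,

*(c)* $V(pD)\le\dfrac{p+\sqrt p}{p-1}R(D)$.

Taking $p=4$ in (c) gives a dimension-free counterpart of the main theorem of [1]:
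$$\tfrac12V(4D)\le R(D)\le V(D)+1.$$
Part (b) says that the factors lost in distortion and in rate may be any pair of conjugate exponents. When the doubling dimension is small compared with the rate, the additive bound of [1] can be the more accurate one. The next theorem shows that, in general, a multiplicative loss is unavoidable.

**Theorem 2.** *The following hold, with all lower bounds witnessed by finite metric spaces having $\mathcal X^*=\mathcal X$.*

*(a) The constant 2 in Theorem 1(a) cannot be reduced.*

*(b) For $1<p\le2$, we have $\overline\kappa(p)=p/(p-1)$. For every $p>1$, we have $\overline\kappa(p)>1$.*

*(c) For every $p>1$,*
$$\frac{p+1}{p-1}\le\kappa(p)\le\frac{p+\sqrt p}{p-1}.$$

The two bounds in (c) differ by $1/(\sqrt p+1)<1/2$. As $p\to1$ we get $\kappa(p)\sim2/(p-1)$, twice the price with time-sharing. In particular, no finite factor in rate suffices if the distortion is not allowed to grow at all.

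The quantizers in Theorem 1 may leave some unlikely points far from the codebook. This freedom is essential, and a maximal packing does not have it.

**Theorem 3.** *For every integer $k\ge1$ and every $h>0$, there is a source on a finite metric space of diameter at most $2^k+1$, with $\mathcal X^*=\mathcal X$, such that:*

*(a) some code of rate at most $2k$ reconstructs every point to within distance 2;*

*(b) every Voronoi quantizer with $\rho(x,f(x))<2^k$ for all $x$ has $H(f)\ge h$.*

*In particular, $\mathcal H(\mathcal Q(\alpha))\ge h$ for every $\alpha\le2^k$ and every choice of maximal $\alpha$-packing.*

## IV. Proof of Theorem 1

We begin with the deletion rule. Let $C\subseteq\mathcal X^*$ be finite and nonempty, and let $\ell:C\to[0,\infty)$. For $\theta\ge0$, define
$$C_\theta=\{c\in C:\ \ell(c)\le\ell(c')+\theta\rho(c,c')\text{ for all }c'\in C\},$$
$$g_x(\theta)=\min_{c\in C}\ \ell(c)+\theta\rho(x,c).$$
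The sets $C_\theta$ increase with $\theta$. Each function $g_x$ is nonnegative, concave, and piecewise linear. Throughout this section, primes on functions denote right derivatives.

**Lemma 1.** *Let $\theta>0$. Then $C_\theta$ is nonempty, and any point $y$ of $C_\theta$ nearest to $x$ satisfies*
$$\rho(x,y)\le g_x'(\theta),\qquad \ell(y)\le g_x(\theta)+\theta g_x'(\theta).$$

*Proof:* Among the minimizers defining $g_x(\theta)$, choose $c$ closest to $x$. Then $g_x'(\theta)=\rho(x,c)$. For any $c'\in C$,
$$\ell(c)-\ell(c')\le\theta\big(\rho(x,c')-\rho(x,c)\big)\le\theta\rho(c,c'),$$
so $c\in C_\theta$. It follows that $\rho(x,y)\le\rho(x,c)$, which is the first claim, and hence that $\rho(y,c)\le2\rho(x,c)$. Since $y\in C_\theta$,
$$\ell(y)\le\ell(c)+2\theta\rho(x,c)=g_x(\theta)+\theta g_x'(\theta).\qquad\blacksquare$$

The two bounds in the lemma are the derivatives of $g_x(\theta)$ and of $\theta g_x(\theta)$. Either may be large at a particular threshold, but both can be integrated exactly.

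*Proof of Theorem 1:* Suppose first that we have a code using finitely many strings, with distortion at most $D$ and rate at most $R$, where $D,R>0$. Let $C$ be its set of codewords, and let $\ell(c)$ be the length of the shortest of its strings that decodes to $c$.

Fix a Voronoi quantizer for each of the finitely many distinct sets $C_\theta$, and denote the one belonging to $\theta$ by $f_\theta$. Put $\Lambda_\theta=\mathbb E\,\ell(f_\theta(X))$. The lengths $\ell$ satisfy Kraft's inequality, so $H(f_\theta)\le\Lambda_\theta$.

Let $G(\theta)=\mathbb E\,g_X(\theta)$. This function is nonnegative and concave. Since $X$ has finite mean, $G$ is Lipschitz, and dominated convergence gives $G'=\mathbb E\,g_X'$. Lemma 1 and the properties of the given code yield
$$D(f_\theta)\le G'(\theta),\qquad\Lambda_\theta\le(\theta G(\theta))',\qquad G(\theta)\le R+\theta D.\tag{1}$$

Now draw $\theta$ uniformly from $(0,\Theta]$. This gives a mixture of finitely many Voronoi quantizers, and by (1),
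$$\frac1\Theta\int_0^\Theta D(f_\theta)\,d\theta\le\frac{G(\Theta)}\Theta\le D+\frac R\Theta,\qquad
\frac1\Theta\int_0^\Theta\Lambda_\theta\,d\theta\le G(\Theta)\le R+\Theta D.\tag{2}$$
With $\Theta=1/\lambda$, some $\theta$ has $D(f_\theta)+\lambda\Lambda_\theta\le2(D+\lambda R)$, as needed for (a). With $\Theta=R/((p-1)D)$, the two bounds in (2) become $pD$ and $pR/(p-1)$, as needed for (b).

For (c), we average only over thresholds that meet the distortion constraint. Let
$$q=\frac{p+\sqrt p}{p-1}=\frac{\sqrt p}{\sqrt p-1},\qquad\theta_0=\inf\{\theta>0:G'(\theta)\le pD\},\qquad\Theta=\frac{(q-1)R}{2D}.$$
For $0\le\theta\le\theta_0$ we have $pD\theta\le G(\theta)\le R+\theta D$. Therefore
$$\theta_0\le\frac R{(p-1)D}<\frac R{2(\sqrt p-1)D}=\Theta.$$
By concavity and (1), $D(f_\theta)\le pD$ for all $\theta>\theta_0$. Moreover,
$$\begin{aligned}
\int_{\theta_0}^\Theta(\Lambda_\theta-qR)\,d\theta
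&\le\Theta G(\Theta)-\theta_0G(\theta_0)-qR(\Theta-\theta_0)\\
&\le\big[D\Theta^2-(q-1)R\Theta\big]+\big[qR\theta_0-pD\theta_0^2\big]\\
&\le-\frac{(q-1)^2R^2}{4D}+\frac{q^2R^2}{4pD}=0,
\end{aligned}$$
because $q-1=q/\sqrt p$. Hence some $\theta\in(\theta_0,\Theta]$ satisfies
$$D(f_\theta)\le pD,\qquad\Lambda_\theta\le qR.\tag{3}$$

Finally, consider a code that uses infinitely many strings. Replace all of its strings of length greater than $k$ by one of its shortest strings. This gives a finite code with no larger rate. Since $X$ has finite mean, the increase in distortion tends to 0 as $k\to\infty$. Part (a) follows by taking infima. For (b) and (c), apply the finite case with any $R>R(D)$, with $D+\gamma$ in place of $D$, and with $pD/(D+\gamma)$ in place of $p$. Then let $\gamma\downarrow0$ and $R\downarrow R(D)$. $\blacksquare$

The same rule handles distortion $\rho^r$ for $r\ge1$, including squared error, with weaker constants. Given a finite code with $r$th-power distortion at most $D$ and rate at most $R$, apply Lemma 1 to $\ell^{1/r}$, with $\theta=(R/D)^{1/r}$. Since $\theta g_x'\le g_x$, we get $\rho(x,y)\le g_x(\theta)/\theta$ and $\ell(y)^{1/r}\le2g_x(\theta)$. Minkowski's inequality gives $\mathbb E\,g_X(\theta)^r\le2^rR$. Thus $f_\theta$ has $r$th-power distortion at most $2^rD$ and entropy at most $4^rR$.

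## V. Proofs of Theorems 2 and 3

Lemma 1 is tight when $x$ lies midway between a cheap codeword and an expensive one, and is drawn to the expensive one. To make this unavoidable, we need other source points that benefit from the expensive codeword. If it is deleted, those points should in turn find themselves midway between a cheap codeword and an expensive one, at twice the distance. This leads to a tree in which the scale doubles at each level.

We first turn any such tree into a metric space, in which the price of a codeword appears as entropy. We then choose masses on the tree so that no pattern of deletions helps.

### A. A Metric Space Built from a Tree

Let $\mathcal T$ be a finite tree with root $o$. A vertex counts as its own ancestor, and $[u,v]$ denotes the path from $u$ to $v$, including both ends. Put $t_v=2^{\operatorname{depth}(v)}$. Suppose each vertex has a positive integer $n_v$ and a mass $m_v>0$, with $m_o=1$. Let $N=\max_vn_v$ and $M=\sum_vm_v$, and fix $\varepsilon\in(0,1)$.

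Take
$$\mathcal X=\mathcal X^*=\mathcal T\times\{0,1\}^N,\qquad\pi(v,w)=2^{-N}m_v/M.$$
For $x=(v,w)$, write $t(x)=t_v$. Let $j(w,w')$ be the length of the longest common prefix of $w$ and $w'$. Define
$$(u,w')\preceq(v,w)\iff u\text{ is an ancestor of }v\ \text{ and }\ j(w,w')\ge\min_{z\in[u,v]}n_z.$$
This relation is reflexive. It is transitive because $j(w,w'')\ge\min\{j(w,w'),j(w',w'')\}$. For $x=(v,w)$ and $y=(u,w')$, set
$$\delta(x,y)=\begin{cases}|t(x)-t(y)|&\text{if }x\preceq y\text{ or }y\preceq x,\\ \max\{t(x),t(y)\}&\text{otherwise,}\end{cases}$$
$$\rho(x,y)=\delta(x,y)+\varepsilon\Big(1-\frac{j(w,w')}N\Big).$$

We will repeatedly use the equivalence
$$\delta(x,y)<t(x)\iff y\preceq x.\tag{4}$$
The only case needing comment is when $x\preceq y$ but not $y\preceq x$. The relation is symmetric on points with the same vertex, so in this case $t(y)\ge2t(x)$, and thus $\delta(x,y)\ge t(x)$.

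**Lemma 2.** *The function $\rho$ is a metric. There is a code of rate at most*
$$\lceil\log|\mathcal T|\rceil+\frac1M\sum_{v\ne o}m_vn_v$$
*whose error is at most $1+\varepsilon$ at the points $(o,w)$, and at most $\varepsilon$ at all other points.*

*Proof:* We check that $\delta(x,x')\le\delta(x,y)+\delta(y,x')$. By symmetry assume $t(x)\ge t(x')$, so that the left side is at most $t(x)$.

- If $y\not\preceq x$, then $\delta(x,y)\ge t(x)$ by (4).
- If $y\preceq x$ and $x'\not\preceq y$, then by (4) the right side is at least $(t(x)-t(y))+t(y)$.
- If $x'\preceq y\preceq x$, then both sides equal $t(x)-t(x')$.

The function $1-j/N$ is an ultrametric on strings, and $\delta(x,y)=0$ forces $x$ and $y$ to have the same vertex. So $\rho$ is a metric.

To encode $(v,w)$, send $v$ using a fixed number of bits. If $v\ne o$, also send the first $n_v$ bits of $w$. The decoder fills the remaining positions with zeros. $\blacksquare$

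Now let $f$ be any Voronoi quantizer on this space. For $x=(v,w)$ with $f(x)=(u,w')$, write
$$\delta_v(w)=\delta(x,f(x)),\qquad j_v(w)=j(w,w').$$
Since $\delta$ is integer-valued and $\varepsilon<1$, the point $f(x)$ minimizes $\delta(x,\cdot)$ over the codebook. Among the minimizers, it has the longest common prefix with $w$. We say that $v$ is *covered at $w$* if $\delta_v(w)<t_v$.

**Lemma 3.** *For every Voronoi quantizer $f$, the following hold.*

*(i) If $v$ is covered at $w$, then some ancestor $z$ of $v$ has $j_v(w)\ge n_z$ and $\delta_v(w)\ge t_v-t_z$.*

*(ii) If $v$ is not covered at $w$, but its child $v'$ is, then $j_v(w)\ge n_{v'}$.*

*(iii) With $W$ uniform on $\{0,1\}^N$,*
$$H(f)\ge\frac1M\,\mathbb E\sum_vm_vj_v(W)-\log(N+1).$$

*Proof:* (i) By (4), $f(v,w)=(u,w')\preceq(v,w)$. Choose $z\in[u,v]$ minimizing $n_z$. Then $j_v(w)\ge n_z$, and $\delta_v(w)=t_v-t_u\ge t_v-t_z$.

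(ii) Let $x=(v,w)$ and $y=f(v',w)=(u,w')$. By (4), $y\preceq(v',w)$. We claim that $\delta(x,y)\le t_v$ and $j(w,w')\ge n_{v'}$.

If $u=v'$, then $j(w,w')\ge n_{v'}$. Hence $x\preceq y$, and $\delta(x,y)=t_{v'}-t_v=t_v$.

Otherwise $u$ is an ancestor of $v$, so $\delta(x,y)\le t_v$. Since $v$ is not covered, (4) gives $y\not\preceq x$. Consequently
$$\min_{z\in[u,v']}n_z\le j(w,w')<\min_{z\in[u,v]}n_z,$$
and the minimum on the left must be $n_{v'}$. This proves the claim.

As $\delta_v(w)\ge t_v$, the codeword $y$ minimizes $\delta(x,\cdot)$. Therefore $j_v(w)\ge j(w,w')\ge n_{v'}$.

(iii) Write $X=(U,W)$ and $J=j_U(W)$. The pair $(f(X),J)$ determines the first $J$ bits of $W$, so
$$H(W\mid f(X))\le\log(N+1)+N-\mathbb EJ.$$
The claim follows from $H(f)\ge I(W;f(X))=N-H(W\mid f(X))$. $\blacksquare$

These facts reduce the lower bounds to a finite problem on the tree. Assign a *price* $b_v>0$ to each $v\ne o$, and let $B=\sum_{v\ne o}m_vb_v$. For $S\subseteq\mathcal T\setminus\{o\}$, define
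$$\operatorname{cost}(S)=\sum_{v\in S}m_vb_v+\sum_{v\in\mathcal T\setminus S}m_v\big(t_v+\max\{b_{v'}:v'\in S\text{ is a child of }v\}\big),$$
where an empty maximum is 0. Let $K=\min_S\operatorname{cost}(S)$.

**Lemma 4.** *Suppose that*
$$b_v-b_z\le t_v-t_z\quad\text{whenever }z\ne o\text{ is an ancestor of }v.\tag{5}$$
*Then $\overline\kappa(p)\ge(K-p)/B$ for every $p>1$. Also, no constant smaller than $K/(1+B)$ can replace 2 in Theorem 1(a).*

*Proof:* Give the root a price $b_o$ at least as large as $K$ and as every other price. Then (5) also holds for $z=o$. For an integer $n\ge2$, use the space above with $n_v=\lceil nb_v\rceil$ and $\varepsilon=1/n$.

Fix a Voronoi quantizer $f$ and a string $w$, and let $S$ be the set of vertices covered at $w$. For $v\in S$, Lemma 3(i) and (5) give
$$\delta_v(w)+j_v(w)/n\ge t_v-t_z+b_z\ge b_v.$$
For $v\notin S$, Lemma 3(ii) shows that the same quantity is at least $t_v$ plus the largest price of a child in $S$. Hence
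$$\sum_vm_v\big(\delta_v(w)+j_v(w)/n\big)\ge K.$$
Indeed, the sum is at least $\operatorname{cost}(S)$ if $o\notin S$, and at least $b_o$ if $o\in S$. Averaging over $w$ and applying Lemma 3(iii), we obtain
$$D(f)+\frac{H(f)}n\ge\frac KM-\frac{\log(N+1)}n.\tag{6}$$
This inequality is linear, so it also holds for mixtures.

Let $D=1/M+1/n$, and let $n\to\infty$ with the tree fixed. Lemma 2 and (6) give
$$R(D)\le\frac{nB}M+O(1),\qquad\overline V(pD)\ge\frac{n(K-p)}M-O(\log n).$$
They also give $L(1/n)\le(1+B)/M+o(1)$ and $L_V(1/n)\ge K/M-o(1)$. Both conclusions follow. $\blacksquare$

### B. The Extremal Tree

*Proof of Theorem 2(a) and (b):* Fix $T\in(0,1]$ and an integer $k\ge2$, and let $\eta=T/k$. The vertices of the tree are the subsets $A\subseteq\{1,\dots,k\}$. The root is $\emptyset$, and the parent of a nonempty set is obtained by removing its least element. Thus $t_A=2^{|A|}$. Define
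$$\varphi_i=\frac{2\eta}{1+(i-2)\eta},\qquad\omega_A=\prod_{i\in A}\varphi_i,\qquad m_A=\frac{\omega_A}{t_A},$$
and, for $A\ne\emptyset$, let $b_A=\eta\,t_A\min A$. The ratio $b_A/t_A$ is at most 1 and decreases along paths leading away from the root. This implies (5).

We first show that
$$K\ge B+1+2T.\tag{7}$$
Fix $S$. For nonempty $A$, define its *excess* to be its term in $\operatorname{cost}(S)$ minus $m_Ab_A$. The excess is 0 if $A\in S$.

Suppose instead that $A\notin S$, and let $i=\min A$. The children of $A$ are the sets $A\cup\{h\}$ with $1\le h<i$, and they have prices $2\eta ht_A$. Let $h$ be the largest index of a child in $S$, or 0 if there is none. The excess of $A$ is then
$$\omega_A(1-\eta i+2\eta h).$$
In particular, all excesses are nonnegative.

Let $E_A$ be the total excess in the subtree rooted at $A$. We claim that, for nonempty $A\notin S$ with $\min A=i$,
$$E_A\ge\omega_A\big(1+(i-2)\eta\big).\tag{8}$$
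We use induction on $i$. With $h$ as above, the $i-1-h$ children $A\cup\{h'\}$ with $h<h'<i$ are outside $S$. By the induction hypothesis, each of their subtrees has excess at least
$$\omega_A\varphi_{h'}\big(1+(h'-2)\eta\big)=2\eta\,\omega_A.$$
It follows that
$$E_A\ge\omega_A\big(1-\eta i+2\eta h+2\eta(i-1-h)\big)=\omega_A\big(1+(i-2)\eta\big).$$
When $i=1$ there are no children, so this also establishes the base case.

Now let $h$ be the largest index with $\{h\}\in S$, or 0 if there is none. The root contributes $1+2\eta h$ to $\operatorname{cost}(S)$. By (8), each of the $k-h$ subtrees rooted at $\{h'\}$ with $h'>h$ has excess at least $2\eta$. So $\operatorname{cost}(S)\ge B+1+2\eta k$, which is (7).

It remains to compute $B$. Let $B_i$ be the sum of $m_Ab_A=\eta\,\omega_A\min A$ over nonempty $A\subseteq\{1,\dots,i\}$. Separating the sets that contain $i$ gives
$$B_0=0,\qquad B_i=(1+\varphi_i)B_{i-1}+\eta i\varphi_i.$$
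The solution is $B_i=i(i+1)\eta^2/(1-\eta)$. The induction step uses $1+\varphi_i=(1+i\eta)/(1+(i-2)\eta)$ and the identity
$$(i-1)(1+i\eta)+2(1-\eta)=(i+1)\big(1+(i-2)\eta\big).$$
Thus $B=T(T+\eta)/(1-\eta)$, which tends to $T^2$ as $k\to\infty$.

With $T=1$, (7) gives $K/(1+B)\ge(B+3)/(B+1)\to2$, and Lemma 4 proves (a). For $1<p\le2$, take $T=p-1$. Then
$$\overline\kappa(p)\ge\frac{K-p}B\ge1+\frac TB\longrightarrow1+\frac1T=\frac p{p-1},$$
which matches Theorem 1(b).

To see that $\overline\kappa(p)>1$ for every $p>1$, let $a=2p$, and choose $k$ with $2^k\ge a+4$, so that $k\ge3$. Take the path $0,1,\dots,k$ rooted at 0, with $m_i=a^i$, and with $b_i=a$ for $i\ge1$. Condition (5) is immediate.

Given $S$, let $i$ be the largest vertex outside $S$. If $i=0$, then $\operatorname{cost}(S)=1+B+a$. If $i=1$, then $\operatorname{cost}(S)=1+B+2a$. If $i\ge2$, the excess of vertex $i$ is $2^ia^i$ when $i<k$ and $(2^k-a)a^k$ when $i=k$, so it is at least $4a^i$. The vertices $1,\dots,i-1$ have total excess at least $-a(a+\dots+a^{i-1})\ge-2a^i$, and the root contributes at least 1.

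In all cases $\operatorname{cost}(S)\ge1+B+a$. Lemma 4 now gives $\overline\kappa(p)\ge1+p/B>1$. $\blacksquare$

### C. Maximal Packings

*Proof of Theorem 3:* Use the space of Section V-A for the path $0,1,\dots,k$ rooted at 0, with $\varepsilon=1/2$. For an integer $a\ge2$, take
$$m_i=a^{-i},\qquad n_0=a^k,\qquad n_i=a^i\quad(1\le i\le k).$$
Then $1\le M\le2$, and the diameter is at most $2^k+1$. The code of Lemma 2 has error at most 2 everywhere and rate at most $\lceil\log(k+1)\rceil+k\le2k$.

Suppose $\rho(x,f(x))<2^k$ for all $x$. Then vertex $k$ is covered at every $w$. If vertex 0 is also covered at $w$, Lemma 3(i) gives $m_0j_0(w)\ge a$. If it is not, there is an uncovered vertex $i$ whose child is covered, and Lemma 3(ii) gives $m_ij_i(w)\ge a$. By Lemma 3(iii),
$$H(f)\ge a/2-\log(a^k+1),$$
which exceeds $h$ for large $a$. $\blacksquare$

### D. A Single Codebook

For the remaining bound we use a different space. In it, a codebook that helps even a small part of the source splits nearly all of the source into small cells.

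*Proof of Theorem 2(c):* The upper bound is Theorem 1(c). For the lower bound, fix $b$ with $(p-1)/(p+1)<b<1$. Then $1+b>p(1-b)$, so we may choose $\varepsilon\in(0,1)$ such that
$$(1-\varepsilon)(1+b)>pD,\qquad\text{where }D=1-b+2\varepsilon.\tag{9}$$

Let $\mathcal X=\mathcal X^*=\{0,1\}\times\{1,\dots,N\}^k$, and call the first coordinate the *type*. Under $\pi$, the type is 1 with probability $b$, and the tuple is uniform and independent of the type. For distinct points, define $\delta$ symmetrically as follows:

- $\delta((0,w),(0,w'))=1$;
- $\delta((1,w),(1,w'))$ is 0 if $w_1=w_1'$, and 2 otherwise;
- $\delta((0,w),(1,w'))$ is 1 if $w_1'$ is an entry of $w$, and 2 otherwise.

After identifying the points of type 1 that have the same first entry, all distances between distinct points are 1 or 2. So $\delta$ is a pseudo-metric. Say that two points *overlap* if some value occurs in both tuples. For distinct points, let $\rho=\delta+\varepsilon$ if they overlap, and $\rho=\delta+2\varepsilon$ otherwise. The added term is a metric, and hence so is $\rho$.

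Sending the type, followed by $w_1$ when the type is 1, achieves distortion at most $D$. Thus
$$R(D)\le b\log N+2.$$

Let $f$ be a Voronoi quantizer with $D(f)\le pD$. Let $U$ consist of all entries of its codewords of type 0, together with the first entries of its codewords of type 1. If $w_1\notin U$, then $(0,w)$ is at distance at least 1 from the codebook, and $(1,w)$ is at distance at least 2. Therefore $D(f)\ge(1-|U|/N)(1+b)$, and (9) forces $|U|>\varepsilon N$.

Let $F$ be the event that the tuple of $X$ has an entry in $U$. Then $\mathbb P(F)\ge\beta$, where $\beta=1-(1-\varepsilon)^k$. We claim that $f(X)$ overlaps $X$ on $F$. If $X$ has type 0, some codeword is within $1+\varepsilon$ of it, whereas every non-overlapping point is at distance at least $1+2\varepsilon$. If $X$ has type 1, some codeword is within $2+\varepsilon$ of it, whereas every non-overlapping point is at distance $2+2\varepsilon$. This proves the claim.

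A fixed point overlaps $X$ with probability at most $k^2/N$. So, given $F$, each value of $f(X)$ has probability at most $k^2/(\beta N)$. For large $N$ it follows that
$$H(f)\ge\mathbb P(F)\,H(f(X)\mid F)\ge\beta\log(\beta N/k^2).$$
Letting $N\to\infty$ gives $\kappa(p)\ge\beta/b$. Now let $k\to\infty$, and then let $b\downarrow(p-1)/(p+1)$. $\blacksquare$

## VI. Application to Bayesian Active Learning

Suppose the points of $\mathcal X^*$ are classifiers, and $\rho(h,h')=\mathbb P(h(Z)\ne h'(Z))$ for a random instance $Z$. The target $X$ is drawn from a known prior, and $\rho(h,X)$ is the error rate of $h$. Kulkarni, Mitter, & Tsitsiklis [12] studied learners that may ask arbitrary yes/no questions about the target. As observed in [1], a deterministic learner of this kind is a prefix-free code. Hence $R(\epsilon)$ is the optimal expected number of questions for expected error $\epsilon$.

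Theorem 1 shows that questions of one simple form are nearly as powerful. A *comparison query* presents two finite sets $A$ and $B$ of classifiers, and asks whether
$$\min_{h\in A}\rho(h,X)\le\min_{h\in B}\rho(h,X).$$
The oracle need only say which of two models fits the target better. It never has to measure by how much.

**Corollary 1.** *Suppose a finite decision tree of arbitrary yes/no questions has expected error at most $\epsilon>0$ and asks at most $R>0$ questions in expectation. Then a randomized learner using only comparison queries achieves expected error at most $2\epsilon$ with at most $2R$ queries in expectation. A deterministic one achieves expected error at most $4\epsilon$ with at most $2R$ queries in expectation.*

*Proof:* Let $C$ be the set of classifiers at the leaves. Keep one shallowest leaf for each $c\in C$, and let $\ell(c)$ be its depth. Given $\theta$, delete the leaves whose classifiers are outside $C_\theta$. Then descend from the root. When both subtrees contain surviving leaves, compare their sets of classifiers and enter the better one. When only one does, enter it without a query.

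This reaches a member $y$ of $C_\theta$ nearest to $X$ after at most $\ell(y)$ queries. The two claims now follow from (2) with $\Theta=R/\epsilon$, and from (3) with $p=4$. $\blacksquare$

No bound on the VC dimension or the doubling dimension is needed. Theorem 2 does not show that these constants are optimal for comparison queries, since a learner could compare sets drawn from different codebooks at different steps.

## VII. Open Problems

We have not determined $\overline\kappa(p)$ for $p>2$. The extremal tree does not extend to that range, because condition (5) fails when $T>1$. We also do not know whether $\kappa(p)=(p+1)/(p-1)$. For large $p$, our bounds place $\kappa(p)-1$ between the orders $1/p$ and $1/\sqrt p$.

It would also be interesting to find the exact constants for particular reproduction spaces, such as Hilbert space. They can be smaller than those above. For example, suppose $\mathcal X^*=\mathcal X_0\times[0,\infty)$ with the sum metric, and the source lies at height 0. Place each codeword $c$ of a finite code at height $t\ell(c)$, as in the usual lifting of weighted Voronoi diagrams [13]. The nearest codeword to $x$ is then at distance $F_x(t)=\min_c\{\rho(x,c)+t\ell(c)\}$, and for almost every $t$ its length is $F_x'(t)$. Average $F_x+\lambda F_x'$ against the ski-rental density [14], namely $e^{t/\lambda}/(\lambda(e-1))$ on $[0,\lambda]$. The result is $(eF_x(\lambda)-F_x(0))/(e-1)$, and so $L_V(\lambda)\le\frac e{e-1}L(\lambda)$ in such spaces. We do not know whether this constant is optimal.

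## References

[1] L. Yang, S. Hanneke, and J. Carbonell, "Characterizing optimal rates for lossy coding with finite-dimensional metrics," manuscript. See also "Bayesian active learning using arbitrary binary valued queries," in *Algorithmic Learning Theory*, 2010, pp. 50–58.

[2] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Entropy-constrained vector quantization," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[3] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[4] H. Gish and J. N. Pierce, "Asymptotically efficient quantizing," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[5] T. Koch and G. Vazquez-Vilar, "A rigorous approach to high-resolution entropy-constrained vector quantization," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] J. Ziv, "On universal quantization," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[7] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

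[8] I. Kontoyiannis and R. Zamir, "Mismatched codebooks and the role of entropy-coding in lossy data compression," arXiv:cs/0511009, 2005.

[9] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[10] J. Kleinberg and R. Kleinberg, "Delegated search approximates efficient search," in *ACM Conference on Economics and Computation*, 2018.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[12] S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis, "Active learning using arbitrary binary valued queries," *Machine Learning*, vol. 11, 1993.

[13] F. Aurenhammer, "Power diagrams: Properties, algorithms and applications," *SIAM J. Comput.*, vol. 16, 1987.

[14] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, vol. 11, 1994.
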